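# A near-tight time/bandwidth trade-off for deterministic synchronous consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much bandwidth a network needs in order to reach consensus by a deadline. Bandwidth is measured by the largest number of bits that all agents together broadcast in one round. We consider deterministic synchronous algorithms for $n$ agents that know $n$, start together, and have identifiers from a pool of size $N\ge 2n$. The agents must finish within $R\ge 16n$ rounds on every connected graph. Rossi and Pavone determined the required bandwidth under the hypothesis $N\ge R(n+1)$. We remove this hypothesis, at the price of factors polylogarithmic in $N$. Up to such factors, every hierarchically computable consensus function with values of polylogarithmic size has bandwidth complexity
$$\min\{n,\ 1+n^{3/10}(N/R)^{7/10}\}$$
bits per round. The lower bound holds for every consensus function, already on rings. The upper bound is attained by a tunable algorithm.

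## I. Introduction

Leader election, voting and averaging are instances of a single task, *consensus*, in which every agent of a network must learn a function of all the agents' initial values. Its cost in time, messages and bytes has been studied at length [2], [3], [4]. When the agents share a radio channel, a designer must also provide for the busiest instant of an execution.

Rossi and Pavone [1] formalized this requirement as *bandwidth complexity*. For hierarchically computable functions they obtained the tight bound $\Theta((n\log n+b)/d)$. Here $b$ is the size of an initial value, $d$ is the delivery time of a message, and messages carry a unique identifier (UID). In asynchronous networks their result needs a pool of $N\ge 2n$ UIDs. In synchronous networks with a deadline of $R$ rounds it needs $N\ge R(n+1)$.

To our knowledge, the synchronous problem has remained open for smaller pools. Frederickson and Lynch [4] showed that running time and UID range affect the *total* number of messages on a synchronous ring. Hradovich, Klonowski and Kowalski [5] cap the number of simultaneously active stations, but they study packet throughput on a single-hop channel. Nokleby et al. [6] bound the time-bandwidth product of averaging in a path-loss model.

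*Motivation*: Consensus on a path takes $\Omega(n)$ rounds, so the hypothesis $N\ge R(n+1)$ asks for at least quadratically many UIDs. Consider instead $n$ robots with serial numbers between $1$ and $2n$ and a deadline proportional to $n$. The pigeonhole argument of [1] forces about $\min\{n,N/R\}$ simultaneous senders, which here is a constant. The algorithms in [1], on the other hand, let all $n$ robots transmit at once. We show that the correct order, up to polylogarithmic factors, is $n^{3/10}$.

*Statement of contributions*: Our results concern deterministic synchronous algorithms with a common start, known $n$, $N\ge 2n$ and $R\ge 16n$. Let
$$\Phi=\min\{n,\ 1+n^{3/10}(N/R)^{7/10}\}.$$

First, every consensus function requires $\Omega(\Phi/\log^{13}N)$ bits in some round, even on rings. Second, $O(\Phi\log^5N+nb/R)$ bits per round suffice on all connected graphs for every hierarchically computable function. Third, the term $nb/R$ is necessary up to a factor $O(\log R)$ for functions of $b$-bit strings that are injective in each argument, such as addition modulo $2^b$.

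For hierarchically computable functions with polylogarithmic $b$, two consequences follow, both up to polylogarithmic factors. Bandwidth of order $n$ is needed only when $N\ge Rn$, so the hypothesis of [1] is necessary for its conclusion. Polylogarithmic bandwidth is possible exactly when $R\ge Nn^{3/7}$. In the range $N\ge R(n+1)$, the lower bound of [1] remains sharper than ours by a polylogarithmic factor.

*Organization*: Section II fixes the model. Section III proves the lower bounds. Section IV shows how to relay packets along many paths at low bandwidth. Section V builds the tunable algorithm from this primitive and deduces tightness. Section VI discusses limitations.

## II. Problem setup

We use the synchronous version of the model in [1].

### A. Agent and network model

The network is a static, connected, undirected graph with $n\ge2$ nodes. The nodes have distinct UIDs in $[N]=\{1,\dots,N\}$, and each holds a $b$-bit initial value from a set $\mathcal X$. All nodes start in round 1 and run the same deterministic algorithm, which may depend on $n$, $N$ and $R$. They have no initial knowledge of their neighbors. Local computation is unrestricted.

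### B. Model of communication

In each round a node either stays silent or broadcasts a nonempty bit string, which all its neighbors receive by the end of the round. The *load* of a round is the total length of the strings broadcast in it. A value may be split over several rounds. Our algorithm puts the sender's UID in every message, while our lower bounds do not need this convention.

### C. Model of computation

A *consensus function* is a computable function $f$ on $\mathcal X^n$ that is nonconstant in each argument, however the other arguments are fixed. It is *hierarchically computable* if $f(x)=x_1*\dots*x_n$ for a commutative and associative operation whose partial products fit in $O(b)$ bits. An algorithm is *correct* if every node outputs $f(x)$ by the end of round $R$, for all graphs, UIDs and initial values.

### D. Bandwidth complexity measure

We write $\mathrm{FC}(f)$ for the least value of $W/d$ such that some correct algorithm has load at most $W$ in every round of every execution.

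### E. Nomenclature

Logarithms are binary. The *history* of a node consists of its UID, its initial value and what it has received in each round so far. When we compare the messages of two executions, silence counts as a message. An *arc* is a set of consecutive positions on a ring. A *packet* is a string of $O(\log N)$ bits.

## III. Lower bounds on the bandwidth complexity of synchronous consensus

In this section we prove two lower bounds. The first measures the cost of deciding who may transmit, and the second the cost of moving the initial values.

**Proposition III.1 (Lower bound for small and large UID pools).** *Assume that $N\ge2n$ and $R\ge n$. Then every consensus function $f$ satisfies $\mathrm{FC}(f)\in\Omega(\Phi/(d\log^{13}N))$. The bound also holds for algorithms that are only required to work on rings.*

The proof occupies Subsections A–F and has three ingredients.

1. A bandwidth cap forces each round to be reserved for a few UIDs. We express these reservations by weights.
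2. A node can use the reservations of distant UIDs only to the extent that information about them reaches it.
3. UIDs can be placed so that there are few reservations near a front that moves along the ring. Information cannot overtake this front.

These facts depend on each other, so we establish them together by induction on the round.

### A. Parameters and probabilistic tools

Fix an algorithm that is correct on $n$-node rings and has load at most $W$ on them, where $W\ge1$ is an integer. We may assume $W\le n$ and $R\le N^2$, since otherwise $W\ge\Phi/2$. For a large absolute constant $C$, set
$$\ell=\lceil C\log N\rceil,\qquad Y=\ell^2W,\qquad Q=\ell\lceil RY/N\rceil,$$
$$a=\lceil \ell Q^{1/3}\rceil,\qquad q=a^3,\qquad \rho=a^7,\qquad m=\lfloor n/(20\rho)\rfloor .$$
Note that $Q\le q/\ell^3$. We will derive a contradiction from the assumption
$$m\ge \ell Y. \tag{1}$$

This suffices. If (1) fails, then
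$$n<20\rho\ell^3W=O\big(\ell^{37/3}\,W\,(1+\ell^2RW/N)^{7/3}\big).$$
When $\ell^2RW\le N$, this gives $W=\Omega(n/\ell^{13})$. Otherwise it gives $W^{10/3}=\Omega(n(N/R)^{7/3}/\ell^{17})$. Together with $W\ge1$, either estimate yields the proposition.

We assume (1) from now on. Then $\rho\le n\le R$, and all parameters are at most $N^2$. In expressions $N^{O(1)}$ the exponent is absolute: it depends neither on $C$ nor on the round. A probability is *negligible* if it is at most $N^{O(1)}2^{-\ell/2}$.

We use two tools. First, suppose that $X_1,X_2,\ldots\in[0,1]$ and $\mathbb E[X_i\mid X_1,\dots,X_{i-1}]\le\mu_i$. Since $2^{X_i}\le 1+X_i$, Markov's inequality applied to $2^{\sum X_i}$ gives
$$\Pr\Big[\sum X_i>2\sum\mu_i+x\Big]\le 2^{-x}. \tag{2}$$

Second, call a random set $X\subseteq[N]$ *$p$-spread* if $\Pr[g\subseteq X]\le p^{|g|}$ for every set $g$. We use the following form of a theorem of Frankston, Kahn, Narayanan and Park [8, Theorem 1.1], which builds on [7].

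**Spread lemma.** *There is an absolute constant $K_0$ with the following property. Let $X\subseteq [N]$ be $p$-spread, and let $T$ contain each element of $[N]$ independently with probability $p'\ge K_0\,p\log N$. Then, with probability at least $1/2$, $T$ contains a set in the support of $X$.*

### B. Zones, loops and boxes

Choose $\xi,\xi'\in\mathcal X$ with $f(\xi',\xi,\dots,\xi)\ne f(\xi,\dots,\xi)$. Fix eight disjoint sets of $\lfloor N/8\rfloor$ UIDs, called *colors*.

A *zone* is a directed path whose number of nodes, its *length*, lies between $3\rho$ and $4\rho$. Its UIDs are distinct and have one color. Its initial values are $\xi$, except that the first node may hold $\xi'$. Its *shape* consists of its color, length and initial values.

A *loop* is the oriented ring formed by two zones of different colors. Its shape is the pair of their shapes. We run the algorithm on a loop with the parameters $n,N,R$ unchanged, and let a node stay silent on any history for which the algorithm is undefined. We write $z_u$ for the UID at position $u$ of a zone or loop $z$.

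Given a shape, a *box* on a set of positions assigns to them pairwise disjoint sets $V_u$, each consisting of $m$ UIDs of the appropriate color. A *sample* of the box draws each $z_u$ uniformly and independently from $V_u$. The set of sampled UIDs is $1/m$-spread. Unless positions are specified, a box comes with a shape and covers all its positions.

We will construct weights $y_s:[N]\to[0,\infty)$, one for each round $s$, with $\sum_i y_s(i)\le Y$. For a set $S$ of rounds and a set $B$ of positions, write
$$y_S(i)=\sum_{s\in S}y_s(i),\qquad y_S(z|B)=\sum_{u\in B}y_S(z_u).$$
We omit $B$ when it consists of all positions.

The moving front reaches position $u$ of a zone of length $\Lambda$ at time
$$\tau(u)=\frac R\rho\,\min\{u,\ \Lambda+1-u,\ \rho\}\in[1,R].$$
At adjacent positions of a loop, the values of $\tau$ differ by at most $R/\rho$. Given $y_1,\dots,y_t$, a zone $z$ is *$t$-quiet* if it satisfies the following two conditions.

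- **(Q1)** For every position $u$ and real $x\ge1$, the rounds $s\le t$ with $|s-\tau(u)|\le x$ give $z_u$ total weight at most $Qx/R$.
- **(Q2)** For every interval $B$ of positions and every interval $I\subseteq[t]$ of rounds, $y_I(z|B)\le Q(|B||I|/R+\ell)$.

Taking $x=R$ in (Q1) gives $y_{[t]}(z_u)\le Q$.

**Lemma III.2 (Reference boxes).** *Given $y_1,\dots,y_t$, each color contains pairwise disjoint $m$-sets $V_1,\dots,V_{4\rho}$ with the following property. For every shape of that color, of length $\Lambda$, omit the sets $V_u$ with $\rho<u\le5\rho-\Lambda$. A sample of the resulting box is $t$-quiet except with negligible probability.*

We call these boxes the *reference boxes of time $t$*.

*Proof.* The omissions do not change the value of $\tau$ at any remaining position.

Fix a position. A UID that violates (Q1) there does so for some $x\le R$. Rounding $x$ up to a power of two $x'$, we see that it has weight more than $Qx'/(2R)$ in the rounds within distance $x'$ of $\tau(u)$. These rounds have total weight at most $3x'Y$. So at most $6RY/Q\le6N/\ell$ UIDs qualify for each $x'$, and at most $N/100$ qualify in all.

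Fill $V_1,V_2,\dots$ one element at a time. Draw each element uniformly from the unused UIDs of the color that satisfy (Q1) at the current position. We use only $4\rho m\le N/10$ UIDs, so at least $N/100$ choices are always available.

Now consider a sample, and condition on the index of the element it takes from each set. The variables $y_I(z_u)/Q$ lie in $[0,1]$. Their successive conditional means are at most $100|I|Y/(NQ)\le|I|/(2R)$. By (2), each instance of (Q2) fails with probability at most $2^{-\ell}$. There are $N^{O(1)}$ choices of $\Lambda$, $B$ and $I$, so averaging gives the required sets. ∎

### C. The induction hypothesis

Along with the weights, we construct sets of *bad* loops $\emptyset=\mathcal B_0\subseteq\mathcal B_1\subseteq\cdots$.

A zone is *rejected at time $t$* if there is a reference box of time $t$, of another color, whose sample forms a loop in $\mathcal B_t$ with the zone with probability greater than $2^{-\ell/2}$. A loop is *$t$-clean* if it is not in $\mathcal B_t$, both its zones are $t$-quiet, and neither is rejected at any time up to $t$. Every $t$-clean loop is $(t-1)$-clean.

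For $j\in[q]$, *window $j$* consists of the rounds in $((j-1)R/q,\,jR/q]$. It contains at most $2R/q$ rounds. A window is *busy* for an arc $B$ if the nodes of $B$ send at least $|B|/2$ bits in it.

The induction hypothesis at time $t$ has four parts.

- **(I1)** For each $s\le t$, a sample of any loop box lies in $\mathcal B_s\setminus\mathcal B_{s-1}$ with probability at most $N^{O(1)}2^{-\ell}$.
- **(I2)** In a $t$-clean loop $z$, each round $s\le t$ has load at most $y_s(z)$.
- **(I3)** In a $t$-clean loop whose execution is stopped after round $t$, every arc $B$ with $q\le|B|\le\rho$ sends at most $q^2/2$ bits in total during its busy windows.
- **(I4)** If two $t$-clean loops share a zone, then nodes $\rho$ and $\rho+1$ of that zone send the same messages in both loops through round $t$.

All four hold trivially for $t=0$.

Loops are not legal networks, so we need to transfer their behavior to rings of size $n$. A *$t$-assembly* is an $n$-node ring with distinct UIDs, made of zones, in which any two consecutive zones form a $t$-clean loop. The *span* of an ordered pair of zones $(Z,Z')$ consists of the nodes of $Z$ after position $\rho$ and the first $\rho$ nodes of $Z'$. Every loop and every assembly is partitioned into spans.

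**Lemma III.3 (Assembling rings).** *Assume (I1) and (I4) at time $t$. Then:*

1. *In a $t$-assembly, the span of a consecutive pair $(Z,Z')$ has the same histories through round $t$ as it has in the loop formed by $Z$ and $Z'$.*
2. *Take at most $W+1$ ordered pairs of zones that form $t$-clean loops, use the same two colors, and have pairwise disjoint UID sets. They all occur as consecutive pairs in one $t$-assembly.*
3. *There are two $t$-assemblies with the same UIDs and zone boundaries, one with all initial values $\xi$ and the other with exactly one value $\xi'$.*

*Proof.* For part 1 we use induction on the round. The outside neighbors of the span are node $\rho$ of $Z$ and node $\rho+1$ of $Z'$. By induction, each sends what it sends in the loop corresponding to its own span. By (I4), this is also what it sends in the loop formed by $Z$ and $Z'$.

For part 2, the given zones leave $n'\ge n-8\rho(W+1)\ge n/2$ positions to fill. Let $K=6\lceil n'/(24\rho)\rceil$. By (1),
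$$3\rho K\le n'\le4\rho K,\qquad W+1\le K\le6m.$$
Arrange $K$ filler zones of total length $n'$ in a cycle, using the other six colors periodically. Insert the given pairs into distinct gaps between fillers.

Draw the fillers from the reference boxes of time $t$. Elements of each set $V_u$ are drawn without replacement, independently for different sets. This is possible because each color is used at most $m$ times. All UIDs are then distinct, each filler is a sample of its box, and adjacent fillers are independent.

A filler fails to be $t$-quiet with negligible probability, by Lemma III.2. It is rejected at some time with negligible probability, by (I1), Markov's inequality, and a union bound over times and reference boxes. Two adjacent fillers form a bad loop with negligible probability, by (I1). A given zone is not rejected, so it forms a bad loop with its neighboring filler with probability at most $2^{-\ell/2}$. For large $C$, some outcome avoids all these events.

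For part 3, use fillers only, and apply the same union bound to both patterns of initial values at once. ∎

In Subsections D–F we assume the hypothesis at time $t-1$ and prove it at time $t\le R$.

### D. The weights of round $t$

The next lemma adapts the spread approximation argument of Kupavskii and Zakharov [9].

**Lemma III.4 (Small hitting sets).** *Let $1\le k\le W$, and let $\mathcal F$ be a family of nonempty subsets of $[N]$ without $k+1$ pairwise disjoint members. There is a set $J$ with $|J|\le2k\ell$ such that every $1/m$-spread random set $X$ satisfies*
$$\Pr[X\in\mathcal F,\ X\cap J=\emptyset]\le2^{-\ell}.$$

*Proof.* Suppose that no such $J$ exists. We construct pairwise disjoint sets $g_1,\dots,g_{2k+1}$, each of size at most $\ell$.

At step $i$, the set $J=g_1\cup\dots\cup g_{i-1}$ fails for some $X$. Let $X_i$ be $X$ conditioned on the displayed event. Choose an inclusion-maximal $g_i$ with $\Pr[g_i\subseteq X_i]\ge(2/m)^{|g_i|}$; the empty set satisfies this inequality. The probability is also at most $2^\ell m^{-|g_i|}$, so $|g_i|\le\ell$. Since $X_i$ avoids $J$, so does $g_i$.

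By maximality, $X_i\setminus g_i$ is $2/m$-spread when conditioned on $g_i\subseteq X_i$. It therefore meets $D=\bigcup_j g_j$ with probability at most $6k\ell/m\le1/2$. Conditioned also on avoiding $D$, it is $4/m$-spread. Let $\mathcal H_i$ be its support. Every $H\in\mathcal H_i$ avoids $D$ and satisfies $H\cup g_i\in\mathcal F$.

Assign the elements of $[N]$ independently and uniformly to $2k+1$ parts. By (1) and the spread lemma, part $i$ contains a member of $\mathcal H_i$ with probability at least $1/2$. In some outcome this happens for at least $k+1$ indices. Adding the corresponding sets $g_i$ gives $k+1$ pairwise disjoint members of $\mathcal F$, a contradiction. ∎

**Lemma III.5 (Weights).** *There is a weight $y_t$ of total at most $Y$ with the following property. For every loop box, the probability that a sample $z$ is $(t-1)$-clean and has load greater than $y_t(z)$ in round $t$ is at most $N^{O(1)}2^{-\ell}$.*

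*Proof.* By Lemma III.3, a span of a $(t-1)$-clean loop sends at most $W$ bits in round $t$.

Fix an ordered pair of colors and an integer $j\ge0$ with $2^j\le W$. Let $\mathcal F$ consist of the UID sets of the $(t-1)$-clean loops of these colors whose span, taken in this order, sends at least $2^j$ bits in round $t$. Put $k=\lfloor W/2^j\rfloor$. By Lemma III.3, $k+1$ disjoint members would give an $n$-node ring with load above $W$. So Lemma III.4 provides a set $J$. Add $2^{j+1}$ to the weight of each element of $J$.

There are at most $56\log N$ families, and each contributes at most $4W\ell$. The total is thus at most $Y$.

If a span sends $\beta\ge1$ bits, the loop belongs to the corresponding family with $j=\lfloor\log\beta\rfloor$. Unless the loop avoids that family's set $J$, it gains weight $2^{j+1}>\beta$. The two spans of a loop use different families, so their gains add. A union bound over the families completes the proof. ∎

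Fix this $y_t$.

### E. Exchanging distant UIDs

The following cut-and-paste lemma is in the tradition of crossing sequences [10]. It shows that the information crossing a long gap decreases in inverse proportion to the length of the gap. For an integer $q\le\Delta\le\rho$, define
$$\kappa(\Delta)=\ell\min\{q,\ q^3/\Delta\}\ \ge\ \ell .$$

**Lemma III.6 (Information across a gap).** *Fix a loop shape, an arc $B$ with $|B|\le\rho$, and an integer $q\le\Delta\le\rho$. The $(t-1)$-clean loops of this shape can be divided into at most $2^{\kappa(\Delta)}$ classes with the following property. If two loops of one class have the same UIDs within distance $\Delta$ of $B$, then the nodes of $B$ send the same messages in both through round $t$.*

*Proof.* We count only bits sent up to round $t-1$. On each side of $B$, consider the gap formed by the next $\Delta$ nodes. The two gaps are disjoint. We make a record for each gap, and the class of a loop is its pair of records.

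Suppose first that $\Delta<2q^2$. By (I3), an arc of $q$ nodes in the gap sends at most $q\cdot q/2+q^2/2=q^2$ bits. Record a node that sends at most $q$ bits, and list these bits with their rounds.

Suppose next that $\Delta\ge2q^2$. Place $2q$ consecutive blocks of length $\lambda=\lfloor\Delta/(2q)\rfloor\ge q$ in the gap, numbered toward $B$. For $0\le i<q$, *diagonal $i$* consists of the pairs (block $i+j$, window $j$) with $j\in[q]$.

By (I3), all busy pairs together contain at most $q^3$ bits. So the busy pairs of some diagonal contain at most $q^2$ bits. Record this diagonal and its busy pairs, of which there are at most $2q^2/\lambda$. For each such pair, record a node of the block that sends the fewest bits in that window, and list those bits with their rounds. At most $q^2/\lambda\le4q^3/\Delta$ bits are listed.

In both cases the records have length $O(\min\{q,q^3/\Delta\}\log N)$. This gives the bound on the number of classes when $C$ is large.

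Now take two loops of one class that have the same UIDs within distance $\Delta$ of $B$. For each window, each gap contains a *guard*, meaning a node that sends the same messages in both loops during that window. A recorded node is a guard. In a diagonal pair that is not busy, fewer than $\lambda/2$ nodes transmit in each loop, so some node is silent in both and is a guard.

As the windows advance, these guards never move away from $B$. By induction on the round, the nodes between the two current guards, on the side containing $B$, have equal histories through round $t-1$. Hence $B$ sends the same messages through round $t$. ∎

We now define $\mathcal B_t$. Let $\mathcal A$ be the set of $(t-1)$-clean loops $z$ whose zones are $t$-quiet and whose load in round $t$ is at most $y_t(z)$.

A *test* for a shape is a triple $(B,\Delta,P)$. Here $B$ and $\Delta$ are as in Lemma III.6, and $P$ is a union of at most two arcs at distance greater than $\Delta$ from $B$. A *cell* of the test consists of the loops of that shape in $\mathcal A$ with a given class and given UIDs outside $P$.

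A subset of a cell is *thin* if, for every box on $P$, a sample completed by the given outside UIDs lies in the subset with probability at most $2^{-\kappa(\Delta)-\ell}$.

Start from $\mathcal A$. As long as the surviving part of some cell of some test is nonempty and thin, delete that part. Let $\mathcal K$ be the set that remains. Form $\mathcal B_t$ from $\mathcal B_{t-1}$ by adding the deleted loops and the $(t-1)$-clean loops whose load in round $t$ exceeds $y_t(z)$.

To verify (I1), fix a loop box and a test, and condition on the sampled UIDs outside $P$. At most $2^{\kappa(\Delta)}$ cells are compatible with them, and each cell triggers at most one deletion. So the deletions triggered by this test have probability at most $2^{-\ell}$. There are $N^{O(1)}$ tests, and Lemma III.5 handles the other added loops. This proves (I1). These estimates do not involve the probabilities of earlier bad sets, so the exponent does not grow with $t$.

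Every $t$-clean loop lies in $\mathcal K$, and every loop in $\mathcal K$ satisfies the inequalities of (I2). It remains to prove (I3) and (I4) for loops in $\mathcal K$.

**Lemma III.7 (Exchange).** *Let $z\in\mathcal K$, let $(B,\Delta,P)$ be a test, and let $S\subseteq[t]$. Let $h>0$ be such that (Q1) forces $y_S(z_u)\le h$ at every position $u\in P$. Then some $z'\in\mathcal K$ of the same shape agrees with $z$ outside $P$, has the same messages on $B$ through round $t$, and satisfies*
$$y_S(z'|P)\le 2|S|/\ell+2h\kappa(\Delta).$$

*Proof.* The surviving part of the cell of $z$ is not thin. So it has probability greater than $2^{-\kappa(\Delta)-\ell}$ under some box on $P$.

For a sample $z'$ of this box, consider the independent variables $\min\{1,y_S(z'_u)/h\}$. The sets of the box are disjoint, so the means sum to at most $|S|Y/(mh)\le|S|/(\ell h)$. Apply (2) with $x=\kappa(\Delta)+\ell$. Some survivor lies outside the tail event, and for a survivor the truncation has no effect. This survivor satisfies the stated bound, because $\ell\le\kappa(\Delta)$. Lemma III.6 gives the equality of messages. ∎

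### F. Completing the induction

**Lemma III.8 (Busy windows).** *Every $z\in\mathcal K$ satisfies the bound in (I3).*

*Proof.* Let $B$ have length $\lambda\in[q,\rho]$, and suppose it sends $\beta$ bits in its busy windows. There are at most $2\beta/\lambda$ such windows. Let $S$ be the set of rounds up to $t$ in these windows in which $B$ transmits. Then $|S|\le\beta$.

Let $B^+$ be the set of positions within distance $q$ of $B$, and let $P$ be its complement. Apply Lemma III.7 with $\Delta=q$ and $h=Q$ to obtain $z'$.

The arc $B^+$ has at most $3\lambda$ positions and consists of at most two intervals within zones. By (Q2), its weight in one window is at most $Q(6\lambda/q+2\ell)\le\lambda/8$. Applying (I2) to $z'$ gives
$$\beta\le y_S(z')\le\beta/4+2\beta/\ell+2\ell Qq.$$
Thus $\beta\le4\ell Qq\le q^2/2$. ∎

**Lemma III.9 (The front cannot be overtaken).** *Any two loops in $\mathcal K$ that share a zone satisfy the conclusion of (I4).*

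*Proof.* For a node $u$ of the shared zone, let $r(u)$ be the first round in which its messages differ in the two loops. Suppose that $r(\rho)\le t$ or $r(\rho+1)\le t$.

An interior node with finite $r(u)$ has a neighbor with a smaller value. Following such neighbors, we move monotonically to one end of the zone. Number the positions from that end; this does not change the formula for $\tau$. Then
$$r(1)<r(2)<\dots<r(\rho)\le t.$$

Let $j\ge1$ be the least index with $r(ja^5)\le jR/a^2$. It exists because $j=a^2$ qualifies. Let $B$ consist of the positions $(j-1)a^5+1,\dots,ja^5$. For every $u\in B$, both $r(u)$ and $\tau(u)$ lie in $((j-1)R/a^2,\,jR/a^2]$.

Each $u\in B$ transmits in round $r(u)$ in at least one of the two loops. So in one of them, say $z$, at least $a^5/2$ nodes of $B$ do so. We show that this is impossible.

Put $S=r(B)$, so that $|S|=a^5$. If position $w$ is within distance $x$ of $B$, then all rounds of $S$ are within $(a^5+x)R/\rho$ of $\tau(w)$. Hence (Q1) forces
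$$y_S(z_w)\le Q(a^5+x)/\rho. \tag{3}$$

*Distant positions.* Consider the values $\Delta=a^5,2a^5,4a^5,\dots$ that do not exceed $\rho$. There are at most $\log N$ of them. Let $P_\Delta$ contain the positions whose distance from $B$ lies in $(\Delta,2\Delta]$. For the last value, let it contain all positions at distance greater than $\Delta$.

On $P_\Delta$ we may take $h=3Q\Delta/\rho$. This follows from (3), or from $h\ge Q$ for the last value. Apply Lemma III.7 successively to the tests $(B,\Delta,P_\Delta)$. The sets $P_\Delta$ are disjoint, so later exchanges preserve earlier bounds. We obtain $z^*\in\mathcal K$ with the same messages on $B$ as $z$, and with
$$y_S(z^*|P_\Delta)\le 2a^5/\ell+6\ell Qq^3/\rho\le3a^5/\ell \tag{4}$$
for every $\Delta$.

*Intermediate positions.* Cut $B$ into arcs $B_1,\dots,B_a$ of length $a^4$, and let $S_i=r(B_i)$. Let $B_i^+$ be the set of positions within distance $q$ of $B_i$. Let $P_i'$ consist of the other positions within distance $a^5$ of $B$.

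For each $i$ separately, apply Lemma III.7 to $z^*$ with the test $(B_i,q,P_i')$ and the set $S_i$. By (3), we may take $h=2Q/a^2$. The resulting loop $z^i$ satisfies
$$y_{S_i}(z^i|P_i')\le2a^4/\ell+4\ell Qa\le3a^4/\ell. \tag{5}$$

*Nearby positions.* Let $I_i$ be the smallest interval of rounds containing $S_i$. Since $r$ is increasing, these intervals are disjoint, and they contain at most $2R/a^2$ rounds in total. By (Q2),
$$\sum_i y_{S_i}(z^i|B_i^+)\le\sum_iQ\Big(\frac{3a^4|I_i|}R+2\ell\Big)\le6Qa^2+2\ell Qa\le a^5/\ell. \tag{6}$$

The arc $B_i$ sends the same messages in $z^i$ as in $z$. By (I2), at most $y_{S_i}(z^i)$ of its nodes $u$ transmit in round $r(u)$. The sets $S_i$ partition $S$, and every $z^i$ agrees with $z^*$ on the distant positions. Summing over $i$ and using (4)–(6), we get
$$a^5/2\le(3\log N+4)\,a^5/\ell.$$
This is false for large $C$. ∎

*Proof of Proposition III.1.* Under (1), the induction reaches $t=R$. Take the two assemblies of Lemma III.3(3), and a consecutive pair of zones in which all initial values are $\xi$ in both. By Lemma III.3(1), the nodes of its span have the same histories in the two assemblies, so they give the same output. But $f$ has different values on the two assemblies. Hence (1) is false, and Subsection A gives the bound. ∎

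### G. The cost of the initial values

**Proposition III.10 (Lower bound in terms of $b$).** *Assume that $\mathcal X=\{0,1\}^b$ and that $f$ is injective in each argument. Then $\mathrm{FC}(f)\in\Omega(nb/(dR\log(2R+1)))$.*

*Proof.* Fix a network and all initial values except that of a node $v$. The messages of $v$ determine the outputs of the other nodes, so they also determine the initial value of $v$.

By listing each bit with its round, we see that at most $(2R+1)^\beta$ message sequences contain at most $\beta$ bits. Take $\beta=\lfloor(b-1)/\log(2R+1)\rfloor$. Then $v$ sends more than $\beta$ bits for at least half of its initial values. With uniformly random initial values, the expected total number of bits is at least $n(\beta+1)/2$. These bits are sent within $R$ rounds. ∎

## IV. Bandwidth complexity of relaying along paths

In this section we construct the communication primitive of the algorithm. Fix a tuning parameter $k\in[n]$, and from now on let
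$$a=\lceil(n/k)^{1/7}\rceil,\qquad E=8\lceil N/k\rceil\ge a^4.$$
An *epoch* consists of $2E$ rounds.

We consider a collection of paths of virtual processors, called *stops*. Each stop is simulated by a node, and consecutive stops belong to equal or adjacent nodes. All stops have distinct *labels* in $[3N]$. Each stop knows its label, its rank on its path, and the name and length of that path. Packets are addressed by name and rank, and a node combines the packets of its stops into one broadcast.

In each epoch, a public table gives every label a number of *tickets*. A *run* is a directed segment of at most $a^4$ stops. A *sponsor set* for a run is a set of labels that is known to all stops of the run and holds at least as many tickets as the run has stops.

**Lemma IV.1 (Bandwidth complexity of an epoch).** *Assume that the table contains $O(N\log N)$ tickets and that a family of runs has pairwise disjoint sponsor sets. Then, within one epoch, the stops of each run can send one packet each, in order and in distinct rounds. The load is $O(k\log^3N)$.*

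*Proof.* Deal the tickets cyclically, in a public order, to the rounds $1,\dots,E$. Each round receives at most $\gamma=O(k\log N)$ tickets.

A run with $x$ stops takes the $x$ earliest tickets of its sponsors, with rounds $t_1\le\dots\le t_x$. Its $j$th stop transmits in round $s_j$, where $s_1=t_1$ and $s_j=\max\{t_j,s_{j-1}+1\}$. Then $s_x<2E$.

Suppose that $s_j=s$, and let $i\le j$ be the largest index with $s_i=t_i$. The run holds $h=j-i+1$ tickets in the $h$ rounds ending at $s$. If $H$ is $h$ rounded up to a power of two, the run holds at least $H/2$ tickets in the $H$ rounds ending at $s$.

Different runs use different tickets, so at most $2\gamma$ runs have this property for each $H$. There are $O(\log N)$ values of $H$. Hence $O(k\log^2N)$ packets are sent in round $s$. ∎

The next lemma provides tables that concentrate tickets on few labels. Its proof is the usual probabilistic construction of transmission schedules, as in [11].

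**Lemma IV.2 (Ticket tables).** *For each $L\in\{a,a^2\}$ there are sets $A^L_1,\dots,A^L_{3a^2}\subseteq[3N]$, each of size $O(N\log N/L)$, with the following property. For every set $X$ of $a^4$ labels, fewer than $L$ indices $e$ satisfy $|X\cap A^L_e|<a^4/L$.*

*Proof.* Let $p=c\log N/L$ for a large constant $c$. If $p\ge1$, take every set to be $[3N]$. Otherwise, include each label in each set independently with probability $p$.

By the Chernoff bound, a given $X$ is deficient at $L$ given indices with probability at most $\exp(-ca^4\log N/8)$. There are $N^{O(a^4)}$ choices of $X$ and the indices. Also, since $L\le2N$, a set has more than $6Np$ elements with probability at most $\exp(-c\log N/2)$. A union bound completes the proof. ∎

A *sweep* passes one packet from the first to the last stop of every path, and each stop may modify the packet. As in energy-efficient broadcasting [12], we let ranks determine when each part of a path is active. The additional difficulty is to supply that part with sponsors in advance.

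**Lemma IV.3 (Complexity of a sweep).** *Assume that every path has at most $a^7$ stops. Then a sweep, in either direction, takes $O(a^3N/k)$ rounds and has load $O(k\log^3N)$.*

*Proof.* Using ranks, cut each path into *stages* of $a^6$ stops, each stage into *sections* of $a^4$ stops, and each section into *groups* of $a^3$ stops. The last piece of each kind may be shorter. Every operation below is given a fixed public duration, so all paths proceed in lockstep.

*Groups.* Give each label one ticket per epoch. Each stop can then sponsor itself as a run of length one. By pipelining, all stops learn the labels of their group in $O(a^3)$ epochs.

After this, each group can sponsor itself. It can therefore act as one processor whose state is replicated at its stops, and exchange packets with adjacent groups in $O(1)$ epochs. A stage is a line of at most $a^3$ such processors. By pipelining, in $O(a^3)$ epochs it can compute $O(a^3)$ sums or prefix sums and distribute $O(a^3)$ packets to all its groups. The same operations can be performed within all sections in parallel.

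*The schedule of a full stage.* The stage will be crossed in $3a^2$ epochs. In epoch $e$, a label receives $a$ tickets if it lies in $A_e^a$, and a further $a^2$ tickets if it lies in $A_e^{a^2}$. The total is $O(N\log N)$.

Call $e$ *usable* if the first section of the stage has at least $a^2$ labels in $A_e^{a^2}$. By Lemma IV.2, there are usable epochs $e_1<\dots<e_{2a^2}$.

For an offset $o\in\{0,\dots,a^2-1\}$, assign epoch $e_{j+o}$ to section $j\in[a^2]$. The section *fails* if it has fewer than $a^3$ labels in $A^a_{e_{j+o}}$. Each section fails for fewer than $a$ offsets. By averaging, some offset has at most $a$ failing sections. Fix the least such offset.

A section that does not fail is sponsored by $a^3$ of its own labels, with $a$ tickets each. A failing section is sponsored by $a^2$ labels of the first section, with $a^2$ tickets each. In both cases it has the $a^4$ tickets that it needs.

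*Computing the schedule.* Each section counts its labels in each of the $6a^2$ sets of Lemma IV.2. The first section announces the usable epochs. The stage then sums the failure indicators for each of the $a^2$ offsets, chooses the offset, and announces the failing sections. Sponsors are selected by prefix sums.

Each section that does not fail distributes $a^3$ labels internally. The first section distributes to the whole stage the sponsors of the failing sections, which number at most $a\cdot a^2=a^3$. All stages do this in parallel, in $O(a^3)$ epochs.

*Crossing.* The full stages, of which there are at most $a$, are crossed one after another in at most $3a^3$ epochs. In each epoch at most one section of each path is active, so the sponsor sets are disjoint. A shorter last stage is then crossed one group at a time, in at most $a^3$ epochs.

Altogether we use $O(a^3)$ epochs, and Lemma IV.1 bounds the load in each. Reversing the ranks gives a sweep in the other direction. ∎

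## V. A tunable algorithm and tightness of the lower bounds

### A. The algorithm

The algorithm has three phases. Phase 1 elects between $1$ and $3k$ leaders. In Phase 2 every leader explores the network with a token. Phase 3 computes $f$ along the route of one token.

Phase 1 merges fragments in the manner of Gallager, Humblet and Spira [3], and represents each fragment by an Euler tour [13].

**Lemma V.1 (Complexity of Phase 1).** *For an absolute constant $c_1$, between $1$ and $3k$ leaders can be elected in at most $c_1Nn^{3/7}k^{-10/7}\log^2N$ rounds with load $O(k\log^3N)$. At the end, all nodes know their neighbors' UIDs.*

*Proof.* We maintain a partition of the nodes into *fragments*. A fragment $F$ is named by the UID of one member. It has a cyclic *tour* of $3|F|-2$ stops, which we treat as a path when sweeping. Initially node $i$ is a fragment with one stop, labeled $i$, called its *home stop*. A fragment is *frozen* once its tour has more than $a^7$ stops. Frozen fragments perform no sweeps and take part in no merges.

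A *roll call* lasts $\lceil N/k\rceil$ rounds. For each UID $i$, round $\lceil i/k\rceil$ is available for one packet sent by or to node $i$. Its load is $O(k\log N)$.

*Merging tours.* A fragment named $g$ joins another across an edge $(v,u)$, where $v$ is its own endpoint, as follows. After the home stop of $u$, insert the joining tour, rotated to start at the home stop of $v$. Follow it with a new stop at $v$ and a new stop at $u$. Label the new stops $N+g$ and $2N+g$. The name $g$ disappears, so all labels remain distinct. Consecutive stops still belong to equal or adjacent nodes, and the formula for the tour length is preserved.

*Iterations.* We perform $\lceil\log n\rceil$ iterations. Each starts with a roll call in which all nodes announce their fragment names. Using two sweeps, every unfrozen fragment chooses an outgoing edge $(v,u)$, if it has one, and records the name at $u$.

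The iteration then has one step for each bit position $j$ and each bit value $\beta$. A fragment *applies* in this step if three conditions hold: it has chosen an edge, it has not changed during the iteration, and bit $j$ is $\beta$ in its own name and $1-\beta$ in the recorded name.

The fragment currently containing $u$ does not apply in the same step. Indeed, either it has changed, or it still has the recorded name. It accepts all applicants unless it is frozen.

*Implementing a step.* In one roll call, the endpoints $v$ of the applicants send their fragment names and tour lengths. With two sweeps, each accepting fragment computes the prefix sums of the insertion lengths and its new total length. In a second roll call, $u$ returns to each applicant the new name, the new length and the rank at which its tour is inserted.

With two more sweeps, each accepted applicant distributes these data and the old rank of the home stop of $v$. All stops can now compute their new ranks. Every sweep uses the old tours, so Lemma IV.3 applies.

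*Leaders.* At the end, a node is a leader if its UID names a fragment that is frozen or has $n$ nodes. A frozen fragment has more than $n/(3k)$ nodes, so there are at most $3k$ leaders.

Suppose that no fragment freezes. Then, in an iteration that starts with at least two fragments, every fragment takes part in a merge, because distinct names differ in some bit. The number of fragments thus falls by at least half until one remains. So there is always at least one leader.

We use $O(\log^2N)$ sweeps and roll calls, and $a^3\le8(n/k)^{3/7}$. This gives the time bound. ∎

**Lemma V.2 (Complexity of Phase 2).** *Assume that there are $h\ge1$ leaders and that all nodes know their neighbors' UIDs. In $2n$ rounds with load $O(h\log N)$, the nodes can select one closed walk of $2(n-1)$ moves that visits every node. Each node knows the indices of its own moves.*

*Proof.* Each leader starts a depth-first traversal with a token carrying its UID. Every visited node other than the current holder has already broadcast that token. The holder therefore knows which neighbors are unvisited, and the traversal takes exactly $2(n-1)$ moves. Each token costs one packet per round. Every node sees all the tokens and retains the walk with the smallest UID. ∎

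Phase 3 is the token traversal of [1], with each value sent in $p$ pieces.

**Lemma V.3 (Complexity of Phase 3).** *Assume that $f$ is hierarchically computable. For every integer $p\ge1$, it can be computed along the selected walk in $4np$ rounds with load $O(b/p+\log N)$.*

*Proof.* Traverse the walk once while carrying a partial product. Each node includes its own value on the first visit. Traverse the walk again to announce the result. Allow $p$ rounds for each move. ∎

**Proposition V.4 (Bandwidth complexity of the tunable algorithm).** *Assume that $N\ge2n$, $R\ge16n$, and $f$ is hierarchically computable. Then*
$$\mathrm{FC}(f)\in O\big((\Phi\log^5N+nb/R)/d\big).$$

*Proof.* Set
$$p=\lfloor R/(16n)\rfloor,\qquad k=\big\lceil(2c_1\log^2N)^{7/10}\,n^{3/10}(N/R)^{7/10}\big\rceil.$$
Then $\min\{k,n\}=O(\Phi\log^2N)$.

If $k\le n$, Phase 1 takes at most $R/2$ rounds. If $k>n$, replace it by one round in which every node announces its UID and becomes a leader. Phases 2 and 3 together take at most $3R/8$ rounds. In both cases, Lemmas V.1–V.3 bound the load by $O(\min\{k,n\}\log^3N+nb/R)$. ∎

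If values must be sent whole, as in [1], we take $p=1$. The term $nb/R$ is then replaced by $b$.

### B. Tightness of the lower bounds

**Theorem V.5 (Bandwidth complexity of synchronous consensus).** *In the model of Section II, assume that $N\ge2n$, $R\ge16n$, and $f$ is a hierarchically computable consensus function.*

1. *If $b$ is polylogarithmic in $N$, then, up to factors polylogarithmic in $N$,*
$$\mathrm{FC}(f)=\frac1d\min\{n,\ 1+n^{3/10}(N/R)^{7/10}\}.$$
2. *If $\mathcal X=\{0,1\}^b$ and $f$ is injective in each argument, then, for every $b$, $\mathrm{FC}(f)=(\Phi+nb/R)/d$ up to factors polylogarithmic in $NR$.*

*Proof.* Part 1 follows from Propositions III.1 and V.4, since $nb/R\le b$ and $\Phi\ge1$. Part 2 follows from the same propositions together with Proposition III.10. ∎

## VI. Conclusions

We have determined, up to polylogarithmic factors, the bandwidth complexity of deterministic synchronous consensus for $N\ge2n$ and $R\ge16n$. The result covers hierarchically computable functions that have short values or are injective in each argument. The pigeonhole bound of [1] accounts for the first transmission of each node. Our larger bound also accounts for the cost of telling nodes when they may safely transmit again.

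Several limitations suggest further work. First, we have not optimized the logarithmic factors, and they would dominate in networks of moderate size. Second, the tables of Lemma IV.2 are shown to exist but are not constructed efficiently. Third, the bounds are worst-case over graphs, so they leave open the trade-off for networks of small diameter with deadlines below $n$. Finally, we have not treated randomized algorithms, pools with $n<N<2n$, or link failures.
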